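# A Tight Factor of Two for Rearranging a Sequence into a Fixed Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gionis and Terzi proposed to segment out-of-order data by first fixing a segmentation and then spending a budget of $C$ adjacent swaps on improving the fit. We determine how well the second step can be approximated when the boundaries and representatives stay fixed and the number of segments is part of the input. With $2C$ swaps, a randomized algorithm based on matching comes arbitrarily close to the best error attainable with $C$ swaps. Our main result is that the factor 2 is optimal, even for one-dimensional data. With $(2-\varepsilon)C$ swaps, it is NP-hard to approximate the $\ell_p$ error within $n^{1-1/p-\varepsilon}$ for $p>1$, and within some constant larger than 1 for $p=1$. It follows that the 2-approximation given by the Diaconis–Graham inequality is optimal, unless P = NP, for minimum-crossing bipartite matching, subset token swapping on paths, and rank aggregation with position constraints. When swaps are replaced by moves, the budget needed to reach the minimum error is NP-hard to approximate within $n^{1-\varepsilon}$.

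## 1 Introduction

A basic way to summarize a time series is to cut it into segments and replace each segment by one representative value. Gionis and Terzi [7] observed that the input order is often only roughly correct, and allowed a limited number of reordering operations. They showed that the resulting problem is hard, and built their heuristics around a simpler step: hold a segmentation fixed, and rearrange the points so that they fit it as well as possible.

For an illustration, consider a server that knows the schedule a machine is meant to follow, and that receives the machine's readings through a network with delays. The server wants to know how well the readings can agree with the schedule after at most $C$ exchanges of neighboring readings.

The difficulty is that the costs of different points interact. One swap can bring two points closer to their destinations. Gionis and Terzi avoid the interaction by charging each point separately for the distance it travels. For a permutation, the total distance is within a factor 2 of the true number of swaps, by an inequality of Diaconis and Graham [4]. It is natural to ask whether an algorithm that accounts for the interaction can do better.

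We show that it cannot, unless P = NP. Our main result, Theorem 4.1, gives one-dimensional instances on which it is NP-hard to tell whether $C$ swaps bring every point within distance $1/2$ of its representative, or $(2-\varepsilon)C$ swaps must leave some point at distance more than $n^{1-\varepsilon}$. Both $2$ and $n^{1-\varepsilon}$ are essentially best possible. The theorem also settles the approximation ratio of several other problems about permutations with few inversions.

Throughout, both the boundaries and the representatives are fixed, and the hard instances have many segments. We make no claim about the version in which segments may change their lengths.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the lower bounds, Section 5 gives the matching algorithms, and Section 6 concludes.

## 2 Related work

Without reordering, an optimal segmentation can be found by dynamic programming [2]. Segmentation with swaps and moves was introduced in [7]. The rearrangement step is solved there by a knapsack algorithm, for a model in which costs add up point by point and segment lengths are unconstrained. We count the actual operations and enforce the lengths, so our lower bounds do not contradict that algorithm.

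The closest hardness result is due to Guśpiel [8]. Given a bipartite graph whose sides are drawn on two parallel lines, he showed that finding a perfect matching with the fewest crossings is NP-hard, even for maximum degree 2. This problem is equivalent to subset token swapping on a path [3], and its parameterized complexity is studied in [1]. The Diaconis–Graham inequality gives a 2-approximation, in the same way as for rank aggregation [5]. Unconstrained rank aggregation was later shown to have a polynomial-time approximation scheme [11]. We know of no earlier result that excludes such a scheme for the matching problem.

On general graphs, token swapping is APX-hard [13], and Hiken and Wein [10] proved hardness within $14/13-\varepsilon$. The reductions in [3, 10] reward tokens that share a path in opposite directions, and we use the same idea. Those reductions offer the tokens a choice among different paths of the graph. Here the graph is a single path, and the choices must be encoded in the order of scalar values. We amplify the gap by composing an instance with itself, which is a standard technique; see, for example, [9].

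## 3 Problem formulation

Let $T=(t_1,\dots,t_n)$ be a sequence of points in $\mathbb R^d$. Fix a partition of the positions $1,\dots,n$ into contiguous segments, together with a representative for each segment. Let $\mu_j$ be the representative of the segment containing position $j$. We call $\mu=(\mu_1,\dots,\mu_n)$ the *template*.

A *rearrangement* is a permutation $\pi$ that sends the $i$-th point to position $\pi(i)$. Its error is
$$E_p(\pi)=\Big(\sum_i |t_i-\mu_{\pi(i)}|^p\Big)^{1/p},\qquad E_\infty(\pi)=\max_i|t_i-\mu_{\pi(i)}|.$$
We write $E_p^{\min}$ for the minimum over all permutations, with no budget.

A *swap* exchanges two adjacent points. The number of swaps needed to realize $\pi$ is its number of inversions,
$$\operatorname{inv}(\pi)=|\{(i,i'): i<i',\ \pi(i)>\pi(i')\}|.$$
A *move* removes one point and reinserts it anywhere.

**Problem 1.** (Rearrangement with Swaps) *Given $T$, a template $\mu$ and an integer $C$, find $\pi$ with $\operatorname{inv}(\pi)\le C$ that minimizes $E_p(\pi)$.*

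Rearrangement with Moves is defined in the same way, with a budget of $C$ moves.

Let $\operatorname{ft}(\pi)=\sum_i|\pi(i)-i|$ be Spearman's footrule. Diaconis and Graham [4] proved that
$$\operatorname{inv}(\pi)\le \operatorname{ft}(\pi)\le 2\operatorname{inv}(\pi).\tag{3.1}$$

*Example.* Exchanging the two halves of a sequence of even length gives $\operatorname{ft}=2\operatorname{inv}$, since every swap advances two points. Exchanging only the first and last points gives $\operatorname{ft}=2n-2$ and $\operatorname{inv}=2n-3$, since the travelers pass points that have nowhere to go. □

We will also use the following standard fact.

**Lemma 3.1.** *Take any set of points and reassign their destinations among them in increasing order. This does not increase $\operatorname{inv}(\pi)$.*

*Proof.* Exchange the destinations of an inverted pair in the set. This removes their inversion, and no third point gains in its total number of inversions with the two. Repeat until the set is in order. □

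## 4 Problem complexity

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that it is NP-hard to distinguish the following two cases, for instances of Problem 1 with $d=1$ and $E_\infty^{\min}=1/2$.*

- *Yes: some $\pi$ with $\operatorname{inv}(\pi)\le C$ has $E_p(\pi)=E_p^{\min}$ for all $p\in[1,\infty]$.*
- *No: every $\pi$ with $\operatorname{inv}(\pi)\le(2-\varepsilon)C$ has $E_1(\pi)>(1+\delta)E_1^{\min}$ and $E_\infty(\pi)>n^{1-\varepsilon}$.*

Since $E_p\ge E_\infty$ and $E_p^{\min}\le n^{1/p}/2$, the No case also gives $E_p(\pi)>n^{1-1/p-\varepsilon}E_p^{\min}$.

We reduce from the gap version of bounded three-dimensional matching. Petrank [16] proved that there are constants $\gamma>0$ and $q$ for which the following is NP-hard. The input is a set $U$ of $N$ elements and a family $\mathcal F$ of 3-element subsets, called *triples*, with each element in at most $q$ triples. One must distinguish:

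- Yes: some $N/3$ triples partition $U$.
- No: every family of disjoint triples has at most $(1-\gamma)N/3$ members.

We may assume that each element lies in some triple, since otherwise the answer is not Yes.

The idea of the reduction is as follows. One point is far too small for its position. To keep the error low, a long chain of points must each take the place of a slightly larger one. We cut this chain into *jobs*, and each job can be carried out in one of several stretches of the sequence, called *rooms*. If a fraction $f$ of a room is in use, a job there costs about $2-f$ times the length of the room. A partition of $U$ lets us fill every room that we use. In the No case, long *walls* between the rooms force the choices to be made level by level, and the typical value of $f$ shrinks by a constant factor at each level.

### 4.1 The construction

Let $\beta=1/\lceil 6/\varepsilon\rceil$, and let $D$ be the least integer with $(1-\gamma/3)^D\le\beta$. Define the constants
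$$\eta=\frac{\beta}{8q^D},\qquad \lambda=\frac{2D}{\eta},\qquad \delta=\frac{\eta^2}{12q^D}.$$
Define also the integers
$$L=\frac{(4D+16)\lambda|\mathcal F|}{\beta},\qquad G=NL,\qquad \Gamma=G^D,\qquad h=(3L)^D,\qquad P=2h,$$
which are polynomial in $N$. Let $K$ be a large multiple of $1/\eta$, fixed below, and put
$$J=\eta K,\qquad R=KP,\qquad V=2K\Gamma,\qquad C=(1+\beta)\Gamma R.$$

**Jobs and rounds.** A *job* is a word $(c_1,\ell_1,\dots,c_D,\ell_D)$ with $c_j\in U$ and $\ell_j\in\{1,\dots,L\}$. Number the jobs $s=0,\dots,\Gamma-1$ in lexicographic order. Job $s$ owns the integers $2Ks+1,\dots,2K(s+1)$, which we call *ranks*.

A *level-$j$ round* is a prefix $(c_1,\ell_1,\dots,c_j,\ell_j)$. It contains the $G^{D-j}$ consecutive jobs with this prefix, and it owns their ranks.

**Rooms and zones.** A *room* is a word $(A_1,\dots,A_D)$ of triples. It *hosts* the jobs with $c_j\in A_j$ for all $j$. Thus each room hosts $h$ jobs, and each job is hosted by at least 1 and at most $q^D$ rooms. A *level-$j$ zone* consists of all rooms with a given prefix $(A_1,\dots,A_j)$.

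A room occupies $R$ consecutive positions, which we view as $K$ successive rows of length $P$. Each hosted job $s$ receives two columns, called its *lanes*:

- in the *outward* lane, the position in row $x$ has rank $2Ks+x$;
- in the *return* lane, the position in row $x$ has rank $2K(s+1)+1-x$.

The point initially at a position of a room has the rank of that position.

**Layout.** Let $\Lambda_j=\lambda G^{D-j}R$. The sequence begins with a *depot* of two positions. Both positions have rank $V+1$, but the points initially there have ranks $0$ and $V+1$. Next comes a wall of $\Lambda_1$ positions, and then the rooms in lexicographic order. Between consecutive rooms that first differ in coordinate $j$, we put a wall of $\Lambda_j$ positions.

A level-$(j-1)$ zone, including its inner walls, spans at most
$$2|\mathcal F|\Lambda_j\tag{4.2}$$
positions. Indeed, it consists of $|\mathcal F|$ level-$j$ zones separated by walls of length $\Lambda_j$. Each of these zones spans at most $\Lambda_j$ positions, by downward induction from $R\le\Lambda_D$, using $2|\mathcal F|\le G$.

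Hence the total length satisfies $n\le4|\mathcal F|\Lambda_1$, which is $K$ times a polynomial in $N$. We can therefore choose $K$ polynomial in $N$ so that
$$K\ge 26\Gamma/\beta\qquad\text{and}\qquad J\ge n^{1-\varepsilon}.\tag{4.3}$$

**Values.** A point of rank $z$ has value $z$. A position of rank $z$ has representative $z-\frac12$. In the $i$-th wall, all points and representatives equal $3in$. The segments are the depot, the walls, and the individual positions of the rooms.

Since $V+1\le n$, a wall point that leaves its wall incurs an error of at least $2n$. Suppose that every wall point stays in its wall. Then every other point has a *jump*, defined as the rank of its destination minus its own rank. Its error is $|\text{jump}-\frac12|$. We call a jump *long* if its length (absolute value) exceeds $J$. We call $\pi$ *tight* if wall points stay in their walls and all jumps are 0 or 1.

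Tight rearrangements exist. Choose a hosting room for every job, and for $z=1,\dots,V$ mark the position of rank $z$ in the room chosen for its job. Send the point of rank 0 to the first marked position, each marked point to the marked position of the next rank, and the last marked point to position 1. Leave all other points in place. We call this the *chain* through the chosen rooms.

Let $m$ be the number of positions outside the walls, so that $m\le 2+q^DV\le2q^DV$. Each of the corresponding points incurs an error of at least $1/2$ wherever it goes. Therefore $E_p^{\min}=m^{1/p}/2$, and for finite $p$ it is attained exactly by the tight rearrangements. They also attain $E_\infty^{\min}=1/2$.

### 4.2 The Yes case

**Lemma 4.1.** *If some triples partition $U$, there is a tight $\pi$ with $\operatorname{inv}(\pi)\le C$.*

*Proof.* Let $A(c)$ be the triple of the partition that contains $c$. For job $(c_1,\ell_1,\dots,c_D,\ell_D)$ choose the room $(A(c_1),\dots,A(c_D))$, and let $\pi$ be the resulting chain. Every room that is used is chosen by all the jobs it hosts. So $\Gamma/h$ rooms are used.

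Call a point *irregular* if it has rank 0, or if it has the highest rank in a marked lane. There are $2\Gamma+1\le3\Gamma$ irregular points. A regular point moves by $+P$ if it is in a marked outward lane, and by $-P$ if it is in a marked return lane. All other regular points are fixed.

Regular points do not leave their rooms, and a used room has no fixed points. So two regular points are inverted only if they lie in an outward and a return lane of the same used room. Their positions $i,i'$ must then satisfy $0<i'-i<2P$. This gives at most $2K$ inversions for each of the $h^2$ pairs of lanes. The total is at most $(\Gamma/h)\cdot2Kh^2=\Gamma R$.

An irregular point $i$ is inverted with at most $|\pi(i)-i|+2P$ regular points, because regular points move by at most $P$. There are at most $5\Gamma^2$ pairs of irregular points. It remains to bound the distances traveled by irregular points.

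- A point that stays in its room stays in its row. Such points travel at most $2\Gamma P$ in total.
- Suppose a point passes from one job to the next, and their rooms first differ in coordinate $j$. Then the prefix $(c_1,\ell_1,\dots,c_j)$ changes, which happens at most $G^j/L$ times. By (4.2), such points travel at most $2|\mathcal F|\lambda\Gamma R/L$ in total, for each $j$.
- The points leaving and entering the depot travel at most $2n\le8|\mathcal F|\lambda\Gamma R/L$.

Altogether,
$$\operatorname{inv}(\pi)\le\Gamma R+8\Gamma P+5\Gamma^2+(2D+8)|\mathcal F|\lambda\,\frac{\Gamma R}{L}.$$
The two middle terms sum to at most $(13\Gamma/K)\Gamma R\le\beta\Gamma R/2$, by (4.3). The last term equals $\beta\Gamma R/2$. □

### 4.3 The No case

A *plan* gives every round $(c_1,\ell_1,\dots,c_j,\ell_j)$, $j\ge1$, a triple containing $c_j$. The round *selects* the zone $(A_1,\dots,A_j)$ formed by the triples given to its prefixes. The important restriction is that $A_j$ cannot depend on $c_{j+1},\dots,c_D$.

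For a level-$j$ zone $Z$, let $f(Z)$ be the number of level-$j$ rounds that select $Z$, divided by $(3L)^j$. In particular, a room $r$ is selected by $f(r)h$ of the $h$ jobs it hosts.

**Lemma 4.2.** *In the No case, every plan satisfies $h\sum_r f(r)=\Gamma$ and $h\sum_r f(r)^2\le\beta\Gamma$, where the sums are over rooms.*

*Proof.* The equality holds because each job selects one room.

For the inequality, first consider any assignment of each element of $U$ to a triple containing it. Let $g(A)$ be the fraction of the elements of $A$ that are assigned to $A$. Then $\sum_A g(A)=N/3$. The triples with $g(A)=1$ are disjoint, so their number $y$ is at most $(1-\gamma)N/3$. All other triples have $g(A)\le2/3$. Thus
$$\sum_A g(A)^2\le y+\frac23\Big(\frac N3-y\Big)\le\Big(1-\frac\gamma3\Big)\frac N3.$$

Now let $Z$ be a zone of level $j<D$ with $f(Z)>0$. Take a round $\omega$ that selects $Z$, and an index $\ell$. The triples given to the rounds $(\omega,c,\ell)$, $c\in U$, form an assignment as above; denote its fractions by $g_{\omega,\ell}$. By definition, $f(Z,A)$ is $f(Z)$ times the average of $g_{\omega,\ell}(A)$ over all these pairs $(\omega,\ell)$. Convexity gives
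$$\sum_A f(Z,A)^2\le f(Z)^2\Big(1-\frac\gamma3\Big)\frac N3.$$
This also holds if $f(Z)=0$. The level-0 zone has $f=1$, so $\sum_r f(r)^2\le\beta(N/3)^D=\beta\Gamma/h$. □

The next lemma is the core of the proof. It applies to rearrangements that may be very far from any chain.

**Lemma 4.3.** *In the No case, suppose that $\pi$ keeps every wall point in its wall, and that its long jumps have total length at most $\eta^2V/6$. Then $\operatorname{inv}(\pi)\ge(2-4\beta)\Gamma R$.*

*Proof.* We may assume that $\operatorname{inv}(\pi)\le2\Gamma R$.

**Step 1: most jobs are good.** Call a job *disturbed* if it owns a rank in the closed interval between the two ends of some long jump. A jump of length $x>J$ disturbs at most $x/(2K)+2\le3x/J$ jobs. So at most $\eta^2V/(2J)=\eta\Gamma$ jobs are disturbed.

Call a level-$j$ round *quiet* if every point whose rank it owns stays in its own level-$j$ zone. A point that leaves its level-$j$ zone passes a wall of length at least $\Lambda_j$, and is inverted with every point of that wall. There are therefore at most $2\Gamma R/\Lambda_j$ such points. Hence the level-$j$ rounds that are not quiet contain at most
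$$G^{D-j}\cdot 2\Gamma R/\Lambda_j=\eta\Gamma/D$$
jobs.

A job is *good* if it is undisturbed and its rounds at all levels $1,\dots,D$ are quiet. Otherwise it is *bad*. At most $2\eta\Gamma$ jobs are bad.

**Step 2: extracting a plan.** For a zone $Z$ and $0\le z\le V$, define the *flow*
$$\varphi_Z(z)=\#\{\text{points of rank}\le z\text{ sent into }Z\}-\#\{\text{positions of rank}\le z\text{ in }Z\}.$$
Equivalently, consider the jumps that end in $Z$ and cross the gap between ranks $z$ and $z+1$. The flow is the number of upward ones minus the number of downward ones. It is an integer, possibly negative, and it is additive over subzones. It has two further properties.

(a) *If a level-$j$ round is quiet and $Z$ is a level-$j$ zone, then $\varphi_Z$ is constant on the ranks of the round.* Indeed, for each such rank, $Z$ receives exactly the points of that rank that started in $Z$.

(b) *Let job $s$ be undisturbed, and let $z=2Ks+K$ be its middle rank. Then the level-0 zone has flow 1 at $z$, and every room that does not host the job has flow 0 at $z$.* Indeed, any jump across this gap has length at most $J$, so it ends at a rank of the job. In particular, no point of rank at most $z$ goes to the depot. Counting the point of rank 0, the rooms receive one more such point than they have positions of rank at most $z$.

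Define a plan level by level. Let $\omega=(c_1,\ell_1,\dots,c_j,\ell_j)$ be a round whose level-$(j-1)$ prefix selects $Z$. Give $\omega$ a triple $A\ni c_j$ that maximizes $\varphi_{(Z,A)}$ at the last rank of $\omega$.

Let $w$ be a good job with middle rank $z$. We claim that every zone selected by a prefix of $w$ has flow at least 1 at $z$. At level 0 this is (b). Suppose it holds for $Z$ at level $j-1$. By (b), the subzones $(Z,A)$ with $c_j\notin A$ have flow 0 at $z$. So one of the subzones with $c_j\in A$ has flow at least 1. By (a), the plan's choice maximizes the flow at $z$ as well. This proves the claim.

For a good job $w$ and a room $r$ that hosts it, $\varphi_r$ is constant on the ranks of $w$, by (a) with $j=D$. Call this value $\varphi_r(w)$. We have shown that
$$\varphi_r(w)\ge1\quad\text{if }w\text{ is good and selects }r.\tag{4.4}$$

**Step 3: straightening the lanes.** Fix a lane of a good job $w$ in any room $r$ that hosts it, and put $\varphi=\varphi_r(w)$. Index the positions of the lane by $1,\dots,K$ in order of rank, and let $X=\{J+1,\dots,K-J\}$.

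The points of $X$ stay in $r$ and make no long jump, so their set of destinations $Y$ lies in the lane. Let $2J<y\le K-2J$. Consider a jump that ends in $r$ and either ends at index $y$ or crosses the gap after the rank of $y$. It is not long, so it starts at one of the ranks of $X$. Since $w$ is quiet, it starts in $r$, and hence in $X$. It follows that
$$y\in Y,\qquad |\varphi|\le J,\qquad |Y\cap[1,y]|=|X\cap[1,y]|-\varphi=y-J-\varphi.$$

Reassign the points of $X$ to $Y$ in increasing order. Index $x$ then goes to the $(x-J)$-th element of $Y$. For $3J<x\le K-3J$, this element is $x+\varphi$.

Do this in every lane of every good job. The sets $X$ are disjoint, and by Lemma 3.1 the resulting permutation $\pi'$ has $\operatorname{inv}(\pi')\le\operatorname{inv}(\pi)$. In rows $3J+1,\dots,K-3J$, the permutation $\pi'$ shifts the outward lane of $w$ by $\varphi_r(w)$ rows, and its return lane by $-\varphi_r(w)$ rows.

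**Step 4: counting inversions.** Take two such lanes in one room, with shifts $a>b$. A point at position $i$ in the first and a point at position $i'$ in the second, both in the shifted rows, are inverted whenever $0<i'-i<(a-b)P$. Suppose $i$ is in one of the rows $3J+1,\dots,K-5J$. Then exactly $a-b\le2J$ positions $i'$ of the second lane satisfy this condition, and they all lie in the shifted rows. So the two lanes contribute at least $(K-8J)(a-b)$ inversions.

For two good jobs with flows $\varphi$ and $\varphi'$, the differences of the shifts over their four pairs of lanes sum to
$$2|\varphi-\varphi'|+2|\varphi+\varphi'|=4\max(|\varphi|,|\varphi'|).$$
The two lanes of a single job differ by $2|\varphi|$. Therefore
$$\operatorname{inv}(\pi')\ge2(K-8J)\sum_r\sum_{(w,w')}\max\big(|\varphi_r(w)|,|\varphi_r(w')|\big),$$
where $(w,w')$ ranges over ordered pairs of good jobs hosted by $r$, including $w=w'$.

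Among all ordered pairs of jobs hosted by $r$, exactly $(2f(r)-f(r)^2)h^2$ contain a job that selects $r$. If $r$ hosts $b_r$ bad jobs, at most $2hb_r$ of these pairs contain a bad job. Each remaining pair contributes at least 1, by (4.4). Moreover $\sum_r b_r\le2\eta q^D\Gamma\le\beta\Gamma/2$. Using $2hK=R$ and Lemma 4.2, we obtain
$$\operatorname{inv}(\pi)\ge(1-8\eta)R\sum_r\big(2hf(r)-hf(r)^2-2b_r\big)\ge(1-\beta)(2-2\beta)\Gamma R\ge(2-4\beta)\Gamma R.\qquad\square$$

*Proof of Theorem 4.1.* The Yes case is Lemma 4.1. For the No case, note that $(2-4\beta)\Gamma R>(2-\varepsilon)C$, because $6\beta\le\varepsilon$. So it suffices to show that either of the two error bounds below implies the hypotheses of Lemma 4.3. Both bounds are less than $2n$, so both keep the wall points in their walls.

If $E_\infty(\pi)\le n^{1-\varepsilon}$, there are no long jumps, by (4.3).

Suppose that $E_1(\pi)\le(1+\delta)m/2$. A long jump of length $x$ exceeds the unavoidable error $1/2$ by at least $x-1\ge x/2$. So the long jumps have total length at most $\delta m\le2\delta q^DV=\eta^2V/6$. □

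### 4.4 Consequences

In [7], the segmentation is sometimes computed after outliers have been discarded. A single outlier already makes rearrangement hard.

**Corollary 4.1.** *Let $\varepsilon\in(0,1/2)$. For integer sequences $T$ that differ from the template in only one position, it is NP-hard to tell whether $C$ swaps can achieve $E_\infty\le1$, or $(2-\varepsilon)C$ swaps always leave $E_\infty>n^{1-\varepsilon}$.*

*Proof.* Give each position of rank $z$ the representative $z$ in place of $z-\frac12$. Then $T$ and $\mu$ differ only at position 1, and the error of a point outside the walls is the length of its jump. Lemmas 4.1 and 4.3 concern only ranks, so they apply as before. □

In the next corollary, a ranking is *feasible* if every item occupies one of a given set of allowed positions.

**Corollary 4.2.** *Each of the following problems has a polynomial-time 2-approximation, and is NP-hard to approximate within any constant less than 2.*

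1. *Finding a perfect matching with the fewest crossings in a bipartite graph drawn on two lines; equivalently, subset token swapping on a path.*
2. *Finding a feasible ranking with the least total Kendall distance to given rankings. Hardness holds even for one given ranking.*
3. *Minimizing $E_2(\pi)^2+\nu\operatorname{inv}(\pi)$, where $\nu>0$ is part of the input. Hardness holds even for $d=1$.*

The third objective is that of maximum a posteriori matching under Gaussian noise and a Mallows prior [12].

*Proof.* In each problem, replace the number of inversions by the footrule. This gives a minimum-cost perfect matching problem, whose solution is a 2-approximation by (3.1).

For hardness of the first problem, join each wall point to its own position. Join every other point to the positions at jump 0 or 1. Every perfect matching is then a tight rearrangement, and its crossings are its inversions. The chain of Lemma 4.1 is one of these matchings. So the optimum is at most $C$ in the Yes case, and more than $(2-\varepsilon)C$ in the No case. The second problem with one given ranking is the same problem.

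For the third problem, take a rational $\varepsilon<1/2$ and $\nu=n/(\varepsilon C)$. In the Yes case, the optimum is at most $n/\varepsilon+n/4$. In the No case, it is at least $\min\{(2-\varepsilon)n/\varepsilon,\ n^{2-2\varepsilon}\}$, and the first term is the smaller one for large $n$. The ratio between the two cases tends to 2 as $\varepsilon\to0$. □

### 4.5 Rearrangement with moves

For moves, no constant increase of the budget is enough to reach the minimum error.

**Theorem 4.2.** *Let $\varepsilon>0$ and $1\le p<\infty$. Even for $d=1$, it is NP-hard to approximate within $n^{1-\varepsilon}$ the least number of moves that achieves error $E_p^{\min}$.*

*Proof.* We use a simpler version of the construction. Number the elements of $U$ by $s=0,\dots,N-1$. Element $s$ owns the ranks $sK+1,\dots,(s+1)K$, and $V=NK$. Each triple has a room of $K$ rows, with one outward lane for each of its three elements. A wall of length $K$ precedes every room. The depot and the values are as before, so the minimum error is attained exactly by the tight rearrangements.

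Suppose some triples partition $U$, and take the chain through their rooms. Apart from the point of rank 0 and the last points of the $N$ marked lanes, all points keep their relative order. So $N+1$ moves suffice.

Now suppose there is no partition, and that a tight $\pi$ is realized with fewer than $K$ moves. Call a point *still* if no move is applied to it. Still points keep their relative order, and every wall contains one. So still points remain in their rooms.

For each $z\le V$, the points of rank at most $z$ outnumber the positions of rank at most $z$ by one. Hence exactly one point of rank $z$ has jump 1; call it a *climber*.

Fix a row $x$ with $2\le x\le K-1$. Each element has one climber in row $x$, in the room of some triple containing it. These triples do not partition $U$. So some room has, in row $x$, both a climber $a$ and a non-climber $b$. Let $a'$ be the point that takes the position of $a$. It starts in row $x-1$ or row $x$ of some room.

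Suppose that $a$, $b$ and $a'$ are all still. Then $b$ is fixed, $a$ goes to row $x+1$ of its lane, and $a'$ comes from row $x-1$ of that lane. If $b$ is to the right of $a$, then $a$ overtakes $b$. Otherwise $a'$ overtakes $b$. Both are impossible.

Thus, for each such $x$, a move is applied to a point that starts in row $x-1$ or row $x$. At least $(K-2)/2$ moves are needed. Since $n=O(|\mathcal F|K)$, a polynomially large $K$ makes this exceed $n^{1-\varepsilon}(N+1)$. □

## 5 Algorithms

We now show that Theorem 4.1 is tight in two respects. Both algorithms are combinations of known tools.

The first shows that doubling the budget suffices. It works for any table of nonnegative rational costs $c(i,j)$ for placing point $i$ at position $j$. For example, $c(i,j)=|t_i-\mu_j|^2$ gives the squared error in any dimension.

**Theorem 5.1.** *For every $\rho>0$, a randomized algorithm running in time polynomial in the input size and $1/\rho$ finds, with high probability, a permutation with at most $2C$ inversions whose cost is at most $1+\rho$ times the least cost attainable with $C$ swaps.*

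*Proof.* We follow the rounding scheme of Papadimitriou and Yannakakis [15]. Let $\pi^*$ be optimal, so that $\operatorname{ft}(\pi^*)\le2C$ by (3.1). Try all $n^2$ possibilities for the largest cost $b$ used by $\pi^*$, and discard the pairs that cost more than $b$. Put $\hat c(i,j)=\lfloor n\,c(i,j)/(\rho b)\rfloor$, or $\hat c(i,j)=0$ if $b=0$.

Give the pair $(i,j)$ the weight $(n^2+1)\hat c(i,j)+|i-j|$. The total weight of a perfect matching determines both its rounded cost and its footrule. When weights are polynomially bounded integers, a perfect matching of any prescribed total weight can be found in randomized polynomial time, if one exists [14].

Trying all totals, we find a matching of least rounded cost among those with footrule at most $2C$. By (3.1), it has at most $2C$ inversions. For the correct $b$, its cost exceeds that of $\pi^*$ by at most $\rho b$, and $b$ is at most the cost of $\pi^*$. Return the cheapest matching found over all $b$. □

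By Theorem 4.1, a randomized algorithm cannot improve the constant 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The second algorithm shows that the gap $n^{1-\varepsilon}$ for $E_\infty$ cannot be raised beyond linear.

**Theorem 5.2.** *In any dimension, a deterministic polynomial-time algorithm uses at most $C$ swaps and approximates the optimal $E_\infty$ error within a factor $2n$.*

*Proof.* For each of the $n^2$ distances $b$, join point $i$ to position $j$ if $|t_i-\mu_j|\le b$. If every connected component has as many points as positions, match them in increasing order within each component. Call the result $\pi_b$. Return $\pi_b$ for the least $b$ with $\operatorname{inv}(\pi_b)\le C$.

Let $b^*$ be the optimal error. An optimal permutation respects the components for $b^*$, so Lemma 3.1 gives $\operatorname{inv}(\pi_{b^*})\le C$. The algorithm therefore stops at some $b\le b^*$. Every matched pair is connected by a path of fewer than $2n$ edges, so the triangle inequality gives $E_\infty(\pi_b)\le2nb^*$. □

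## 6 Conclusions

Charging each point for its own displacement loses a factor of 2 in the number of swaps. We have shown that, for a fixed segmentation with fixed representatives, no polynomial-time algorithm avoids this loss unless P = NP. This holds for scalar data, and for $p>1$ it holds even if the error may grow by a polynomial factor. The same threshold applies to minimum-crossing matching and to ranking with position constraints.

Two questions remain. For $E_1$, our proof tolerates only a small constant increase in the error, and we do not know whether a larger constant allows a budget below $2C$. For moves, our lower bound requires the minimum error, and the trade-off between extra moves and extra error is not determined here.
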